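# A phase transition at σ = 1/2 for the recovery of components in Gibbs-type mixtures of one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Summary.** The parameter σ of a Gibbs-type prior is believed to protect a mixture model against a prior that expects too many clusters. We determine when this is so. The data come from a finite mixture of a one-parameter exponential family with natural parameter space ℝ, such as the normal with known variance or the Poisson. The base-line density is bounded above and below on a compact interval that has the true locations in its interior. The prior is any Gibbs-type prior with infinitely many atoms, and it may depend on the sample size $n$ and carry arbitrary hyperpriors. We give a necessary and sufficient condition for the posterior to represent each true component by a single atom of the correct weight. For fixed σ, the posterior Hellinger error must be $o(n^{-(1-2\sigma)/(3-2\sigma)})$ if $\sigma<1/2$, $o(1/\log n)$ if $\sigma=1/2$ and merely $o(1)$ if $\sigma>1/2$. If $\sigma\le 1/2$ and the error vanishes more slowly than the critical rate, every cluster contains a vanishing fraction of the sample. We deduce sharp thresholds for the Dirichlet, Pitman–Yor and generalized gamma processes. In particular, generalized gamma priors with $\beta\ge1$ recover the components under every prior guess of $o(n)$ clusters if and only if $\sigma>1/2$.

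*Keywords*: Bayesian clustering; Dirichlet process; Generalized gamma process; Gibbs-type prior; Phase transition; Reinforcement; Total positivity

## 1. Introduction

A non-parametric mixture model returns both a density estimate and a partition of the data. A good density estimate need not come with a good partition, because one component can be imitated by many atoms lying close together.

Lijoi *et al.* (2007) proposed to control the partition through the parameter σ of the generalized gamma prior $\mathrm{GG}(\beta,\sigma)$. They argued that a large σ reinforces the clusters that the data support. As evidence they fitted 100 observations from three normal components, using priors that expected 50 clusters. The posterior probability of three clusters was 0.002 for the Dirichlet process, 0.067 for $\sigma=1/2$ and 0.425 for $\sigma=3/4$. See also De Blasi *et al.* (2015).

Later theory does not explain this ordering. The number of clusters $K_n$ is inconsistent under Dirichlet and Pitman–Yor priors (Miller and Harrison, 2014) and under Gibbs-type priors (Alamichel *et al.*, 2024), whatever the value of $\sigma\in[0,1)$. Remedies make the total mass small (Ascolani *et al.*, 2023; Ohn and Lin, 2023) or post-process the output (Guha *et al.*, 2021).

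The closest work to ours is Ascolani (2026). For a fixed Dirichlet process and multivariate location kernels, he showed that each true component is matched by exactly one atom, at a nearly parametric rate. He conjectured an analogue for the Pitman–Yor process and raised the question of hyperpriors. For overfitted finite mixtures, Rousseau and Mengersen (2011) found a threshold on the Dirichlet parameter that separates the emptying of superfluous components from their duplication.

We characterize the recovery of components over the whole Gibbs class, for one-parameter exponential kernels and compactly supported base-line measures. Since priors are commonly calibrated through $\mathbb E[K_n]$, we let them vary with $n$. If $\sigma>1/2$, consistency for the density is enough for recovery. If $\sigma\le1/2$, a definite rate is needed, and at slower rates the components break into clusters of negligible size. The normalized inverse Gaussian process is thus exactly critical. To our knowledge neither the characterization nor this transition has been described before.

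Section 2 sets out the model. Section 3 states the characterization and derives the thresholds for the usual families. Section 4 treats a prior on σ. All proofs are in Appendix A.

## 2. A general model for the recovery of components

We assume the following throughout.

(a) The kernel is $f(y|x)=\exp\{xy-\kappa(x)\}$, a density with respect to a probability measure ν on ℝ. The support of ν is infinite and κ is finite on ℝ.

(b) The latent space $\mathbb X$ is a compact interval, on which $P_0$ has a density $p_0$ bounded away from 0 and ∞.

(c) Writing $f_P=\int f(\cdot|x)P(\mathrm dx)$, the data are independent with density $f_*=f_{P_*}$. Here $P_*=\sum_{j=1}^k\pi_j\delta_{\theta_j}$, with $\pi_j>0$ and distinct $\theta_j$ in the interior of $\mathbb X$.

The fitted model is
$$
Y_t|X_t\overset{\rm ind}{\sim}f(\cdot|X_t),\qquad X_t|P\overset{\rm IID}{\sim}P=\sum_iw_i\delta_{x_i},\qquad t=1,\dots,n. \tag{1}
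$$
The $x_i$ are drawn independently from $P_0$, independently of the weights. To generate the weights, first draw $(\sigma,A)$ from an arbitrary distribution on $[0,1)\times(0,\infty)$, which may depend on $n$. The $w_i$ are then the points of a Poisson process with intensity
$$
\lambda(w)=Aw^{-1-\sigma}\exp(-w), \tag{2}
$$
conditioned to have sum 1, as in definition 3 of Pitman (2003).

The Gibbs-type priors with infinitely many atoms are exactly these priors with σ non-random (Pitman, 2003, theorem 8; Gnedin and Pitman, 2005, theorem 12). The Dirichlet process with total mass α has $\sigma=0$ and $A=\alpha$. The $\mathrm{GG}(\beta,\sigma)$ prior normalizes jumps of intensity
$$
a\,s^{-1-\sigma}\exp(-s)/\Gamma(1-\sigma),\qquad a=\beta\sigma, \tag{3}
$$
by their sum $T$, so that $A=aT^{-\sigma}/\Gamma(1-\sigma)$. Hyperpriors on α, β or σ keep us within the class.

Limits are in probability under the following law: draw the data as in (c), and then draw all the unknowns from the posterior. We write $\xi_n\asymp\xi'_n$ if both ratios are bounded in probability. The Hellinger error is $h=\{\int(\sqrt{f_P}-\sqrt{f_*})^2\mathrm d\nu\}^{1/2}$.

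*Definition 1.* The components are *recovered* if $\inf_i(|w_i-\pi_j|+|x_i-\theta_j|)\to0$ for $j=1,\dots,k$. They are *shattered* if $\max_iw_i\to0$.

These notions carry over to the partition. Let $N_i$ be the number of latent variables equal to $x_i$.

*Proposition 1.* Under (a)–(c), $\sup_i|N_i/n-w_i|=O_p(h+n^{-1/2})$.

Recovery implies that $h\to0$. It therefore yields $k$ clusters with the correct locations and proportions, while all the others together contain $o_p(n)$ observations. If instead $h\to0$ and the components are shattered, the largest cluster has size $o_p(n)$.

## 3. The phase transition

Define
$$
\Psi_\sigma(t)=1+\int_1^{\max(t,1)}v^{-\sigma-1/2}\,\mathrm dv,\qquad \Lambda=h\,\Psi_\sigma(nh).
$$

**Theorem 1.** Assume (a)–(c), and take any sequence of distributions for $(\sigma,A)$.

(i) The components are recovered if and only if $\Lambda\to0$.

(ii) If $h\to0$ and $\Lambda\to\infty$, the components are shattered.

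For $L\ge1$ we have $\Psi_\sigma(t)\le\Psi_\sigma(Lt)\le L\Psi_\sigma(t)$. For fixed σ, the sequence $r_n$ in Table 1 satisfies $r_n\Psi_\sigma(nr_n)\asymp1$. This gives the following corollary.

*Corollary 1.* Assume (a)–(c), and take any sequence of Gibbs-type priors with a common $\sigma\in[0,1)$. The components are recovered if and only if $h/r_n\to0$. They are shattered if $h\to0$ and $h/r_n\to\infty$. In particular, for $\sigma>1/2$ recovery is equivalent to consistency for the density.

**Table 1.** Critical rate and critical parameters

| | $r_n$ | $\alpha_n^*=nr_n^2$ | $\beta_n^*=nr_n^{2+\sigma}$ |
|---|---|---|---|
| $\sigma<1/2$ | $n^{-(1-2\sigma)/(3-2\sigma)}$ | $n^{(1+2\sigma)/(3-2\sigma)}$ | $n^{(1+\sigma+2\sigma^2)/(3-2\sigma)}$ |
| $\sigma=1/2$ | $1/\log n$ | $n/(\log n)^2$ | $n/(\log n)^{5/2}$ |
| $\sigma>1/2$ | $1$ | $n$ | $n$ |

The error $h$ involves the unknown truth. Its order can nonetheless be read from the posterior of $A$.

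*Proposition 2.* In the setting of corollary 1, if $h\to0$ then
$$
h+n^{-1/2}\asymp(An^{\sigma-1})^{1/(2-\sigma)}+n^{-1/2}.
$$

### 3.1. The reinforcement mechanism

The following heuristic account may help in reading the proofs. Atoms lighter than $\omega=1/(nh)$ are individually invisible to the likelihood. They spread over $\mathbb X$ and carry a total mass of order $h$. They make the fit overdispersed, and the likelihood reacts by confining an atom of weight $w>\omega$ to within $(\omega/w)^{1/2}$ of the centre of a component.

Among heavy atoms the intensity $w^{-1-\sigma}$ is therefore replaced by $\omega^{1/2}w^{-3/2-\sigma}$. The mass that they carry is $\Psi_\sigma(nh)$ times that of the light atoms, and so is of order Λ. If Λ is small, the remaining mass condenses into one atom per component. This resembles the emergence of long cycles in the Bose gas (Betz and Ueltschi, 2009). The function $\Psi_\sigma$ is bounded precisely when $\sigma>1/2$.

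### 3.2. The calibration of the prior

Let $\mathrm{PY}(\alpha,\sigma)$ denote the Pitman–Yor process, which for $\sigma=0$ is the Dirichlet process.

*Proposition 3.* Assume (a)–(c) and fix σ. Consider either $\mathrm{PY}(\alpha_n,\sigma)$ with $0\le\sigma<1$ and $1\le\alpha_n=o(n)$, or $\mathrm{GG}(\beta_n,\sigma)$ with $0<\sigma<1$ and $1\le\beta_n=o(n)$. Then $h\to0$. The components are recovered if and only if $\alpha_n/\alpha_n^*\to0$ or $\beta_n/\beta_n^*\to0$ respectively. They are shattered if this ratio tends to ∞.

For the Dirichlet process the critical total mass is $n^{1/3}$. With $\alpha_n=n^{1/2}$, for instance, the density is estimated at the rate $n^{-1/4}$, yet the largest cluster has size $o_p(n)$. This happens however well separated the components are.

*Corollary 2.* Assume (a)–(c) and fix $\sigma\in(0,1)$. The following statements are equivalent.

(i) Every sequence of $\mathrm{GG}(\beta_n,\sigma)$ priors with $\beta_n\ge1$ and prior expectation $\mathbb E[K_n]=o(n)$ recovers the components.

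(ii) $\sigma>1/2$.

This is an asymptotic form of the robustness that Lijoi *et al.* (2007) attributed to reinforcement. Their three values of σ lie below, at and above the threshold.

## 4. The mixture model with a prior on σ

Lijoi *et al.* (2007) obtained their best results by placing a prior on σ, although its posterior then concentrated near 0. There is no conflict with corollary 2. By equation (3), a small σ at a given β also makes the mass $a$ small, so the data can undo an excessive β.

*Proposition 4.* Assume (a)–(c). Let $P|\sigma\sim\mathrm{GG}(\beta_n,\sigma)$, where σ has a fixed prior density that is bounded away from 0 on some interval $(0,\sigma_0)$. If $\beta_n\ge1$ and $\log\beta_n=o(n^{1/3})$, the components are recovered.

## 5. Concluding remarks

Under (a)–(c), the details of a Gibbs-type prior affect recovery only through σ and the rate of density estimation. Recovery concerns the large clusters and does not assert the consistency of $K_n$.

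The proofs use compactness to control the likelihood. They use the one-parameter exponential structure to show that overdispersion confines the heavy atoms. Unbounded base-line measures, multivariate kernels and location–scale kernels are not covered.

## Appendix A

Positive constants $c$ and $C$ may change from line to line. In Sections A.1–A.4 they depend only on the kernel, $P_0$, $P_*$ and the number $z$ introduced below. In particular they do not depend on $n$, σ, $A$ or the hyperprior. Constants $C_L$ may also depend on $L$.

### A.1. The geometry of the likelihood

For a signed measure μ on $\mathbb X$, let $\|\mu\|$ be the supremum of $|\int g\,\mathrm d\mu|$ over $g\in C^2(\mathbb X)$ with $|g|,|g'|,|g''|\le1$. Set
$$
\rho=\|P-P_*\|,\qquad q(x)=\prod_{j=1}^k(x-\theta_j)^2,\qquad\Delta=\int q\,\mathrm dP\le C\rho .
$$

Call a function of $y\in\mathbb R$ *tame* if it is bounded by $C\exp(C|y|)$. Tame functions are ν-integrable. The functions $f_P$, $1/f_P$ and $f_\mu/\|\mu\|$, and their derivatives, are tame uniformly in $P$ and μ.

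Use the inner product $\langle g,g'\rangle=\int gg'f_*^{-1}\mathrm d\nu$, with norm $|\cdot|_*$. Let $V$ be the span of the functions $f(\cdot|\theta_j)$ and $\partial_xf(\cdot|\theta_j)$. Let $e_x$ be the component of $f(\cdot|x)$ orthogonal to $V$, and let $g_P$ be the projection of $f_P-f_*$ on $V$.

The first assertion below uses the composition formula of total positivity (Karlin, 1968). The last is an analogue of the local geometry of Gassiat and van Handel (2014).

*Lemma 1.* We have $\langle e_x,e_{x'}\rangle\ge c\,q(x)q(x')$ and $|e_x|_*\le Cq(x)$. Moreover $\rho\le C(\Delta+|g_P|_*)$ and $c\rho\le h\le C\rho$.

*Proof.* The space $V$ is spanned by $\exp(\theta_jy)$ and $y\exp(\theta_jy)$, $j=1,\dots,k$. Let $\psi_x(y)$ be the divided difference of $t\mapsto\exp(ty)$ at the nodes $\theta_1,\theta_1,\dots,\theta_k,\theta_k,x$. It is tame and jointly continuous. By Newton's formula, $\exp(xy)-q(x)\psi_x(y)$ belongs to $V$, which bounds $|e_x|_*$.

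For each $x$, the $2k$ functions above together with $\psi_x$ form a basis of the solutions of $(\partial_y-x)\prod_j(\partial_y-\theta_j)^2g=0$. By Rolle's theorem a non-zero solution has at most $2k$ real zeros. Hence the determinant $\mathcal D(x;y)$ of these functions at $y_0<\dots<y_{2k}$ never vanishes, and by connectedness it has constant sign. Schur's determinant formula and Andréief's identity give
$$
\langle e_x,e_{x'}\rangle=c\,q(x)q(x')e^{-\kappa(x)-\kappa(x')}\int_{y_0<\dots<y_{2k}}\mathcal D(x;y)\mathcal D(x';y)\prod_{i}\frac{\nu(\mathrm dy_i)}{f_*(y_i)} .
$$
Since ν has infinite support, some compact set of ordered $y$ has positive measure. Restricting the integral to it proves the lower bound.

By Hermite interpolation there are fixed polynomials $a_j$ and $b_j$ such that
$$
\Big|g-\sum_j\{g(\theta_j)a_j+g'(\theta_j)b_j\}\Big|\le C\|g\|_{C^2}\,q .
$$
Let γ be the vector of their integrals with respect to $P-P_*$. Then $\rho\le C(|\gamma|+\Delta)$. Taking $g=f(y|\cdot)$ shows that $f_P-f_*$ is within $C\Delta$, in the norm $|\cdot|_*$, of the element of $V$ with co-ordinates γ. Thus $|\gamma|\le C(|g_P|_*+\Delta)$.

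For tame $g$, the Cauchy–Schwarz inequality gives $|\int g(f_P-f_*)\mathrm d\nu|\le Ch$. Hence $|g_P|_*\le Ch$. For a fixed $x$ with $q(x)>0$ it also gives $c\Delta\le\langle e_x,f_P-f_*\rangle\le Ch$. So $\rho\le Ch$. Finally $h\le|f_P-f_*|_*\le C\rho$. □

Let $\ell(P)$ be the log-likelihood, with its additive constant chosen so that $e^{\ell}$ is the density of the posterior with respect to the prior. Define
$$
H_P(x)=\int f(y|x)\{1-f_*(y)/f_P(y)\}\,\nu(\mathrm dy).
$$
Up to sign, this is the population version of the gradient function of Lindsay (1983). We have $\int H_P\,\mathrm dP=0$ and $|H_P|,|H_P'|,|H_P''|\le C\rho$.

Let $F_n$ and $F_*$ be the empirical and true distribution functions. For a sufficiently large constant $C_0$ set
$$
Z_n=n^{1/2}\int\exp(C_0|y|)\,|F_n(y)-F_*(y)|\,\mathrm dy .
$$
Its mean is at most $\int\exp(C_0|y|)\{F_*(1-F_*)\}^{1/2}\mathrm dy<\infty$. Thus $Z_n\le z$ with probability arbitrarily close to 1 when $z$ is large. From now on all inequalities are for data with $Z_n\le z$, which suffices for statements in probability. We write Π and $E$ for posterior probability and expectation.

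*Lemma 2.* For all probability measures $P$ and $P'$ on $\mathbb X$,
$$
\Big|\ell(P')-\ell(P)+n\int H_P\,\mathrm d(P'-P)\Big|\le C(1+n\|P'-P\|^2), \tag{4}
$$
$$
-C-Cn\rho^2\le\ell(P)-\ell(P_*)\le C-cn\rho^2. \tag{5}
$$

*Proof.* Put $\mu=P'-P$ and $g=\log(f_{P'}/f_P)$. The function $g'/\|\mu\|$ is tame, so integration by parts gives $|\int g\,\mathrm d(F_n-F_*)|\le Cn^{-1/2}\|\mu\|$. The function $(g-f_\mu/f_P)/\|\mu\|^2$ is also tame, and $\int(f_\mu/f_P)\,\mathrm dF_*=-\int H_P\,\mathrm d\mu$. This proves (4).

Since $H_{P_*}=0$, the lower bound in (5) follows. For the upper bound, combine the same empirical estimate with $\int\log(f_*/f_P)\,\mathrm dF_*\ge h^2\ge c\rho^2$. □

Write $U_j(t)=[\theta_j-t,\theta_j+t]$ and $U(t)=\bigcup_jU_j(t)$. Given $\eta,\delta>0$, call $P$ *regular* if $\rho\le\delta$ and there are points $\xi_j\in U_j(\eta)$ with
$$
|H_P'(\xi_j)|\le\eta\rho,\qquad|H_P(\xi_j)-H_P(\xi_l)|\le\eta\rho\qquad\text{for all }j,l. \tag{6}
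$$

*Lemma 3.* We can fix $\delta>0$ and $0<2\eta\le d_0\le1$ such that the intervals $U_j(2d_0)$ are disjoint and contained in $\mathbb X$, and such that the following holds with $U_j=U_j(d_0)$ and $U=U(d_0)$. For every regular $P$,

(i) $\Delta\ge c\rho$;

(ii) $H_P''\ge c\rho$ on $U$;

(iii) $H_P(x)-H_P(x')\ge\eta\rho$ whenever $x\notin U$ and $x'\in U(\eta)$.

*Proof.* We have $\sum_j\pi_jH_P(\theta_j)=\int H_P\,\mathrm d(P_*-P)=O(\rho^2)$. Together with (6), this gives
$$
|H_P(\theta_j)|+|H_P'(\theta_j)|\le C(\eta+\delta)\rho,
$$
where $C$ does not depend on η or δ.

Replacing $(f_P-f_*)/f_P$ by $(f_P-f_*)/f_*$ in the definition of $H_P$ yields, in the $C^2$-norm,
$$
H_P(x)=J(x)+\langle f(\cdot|x),g_P\rangle+O(\rho^2),\qquad J(x)=\int\langle e_x,e_{x'}\rangle P(\mathrm dx').
$$
Both $J$ and $J'$ vanish at each $\theta_j$. Hence $|g_P|_*\le C(\eta+\delta)\rho$, and so $\|H_P-J\|_{C^2}\le C(\eta+\delta)\rho$. For small $\eta+\delta$, lemma 1 now gives (i).

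Lemma 1 also gives $c\Delta q\le J\le C\Delta q$, so $J''(\theta_j)\ge c\Delta$. Since $J(x)=\langle f(\cdot|x),\int e_{x'}P(\mathrm dx')\rangle$, we have $|J'''|\le C\Delta$. Choose $d_0$, independently of η and δ, so that $J''\ge c\rho$ on $U$. Then $J\ge c\rho$ off $U$, whereas $J\le C\eta^2\rho$ on $U(\eta)$. Decreasing η and δ proves (ii) and (iii). □

### A.2. Splitting and merging atoms

Let $\mathcal G$ be the prior law of $(\sigma,A,s,R)$, where $s$ is the weight of a size-biased atom and $R$ is $P$ with this atom removed. For non-negative $F$, which may also depend on $(\sigma,A)$,
$$
E\sum_iw_iF(w_i,x_i,P)=\int\mathrm d\mathcal G\int F(s,x,P)\,e^{\ell(P)}p_0(x)\,\mathrm dx, \tag{7}
$$
with $P=R+s\delta_x$ on the right. Likewise
$$
E\sum_{i\ne l}w_iw_lF(w_i,x_i,w_l,x_l,P)=\int\mathrm d\mathcal G\int_0^s\frac{A\,\mathrm du}{\tilde u^{\sigma}}\iint F(s-u,x,u,x',P)\,e^{\ell(P)}p_0(x)p_0(x')\,\mathrm dx\,\mathrm dx', \tag{8}
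$$
with $\tilde u=u(s-u)/s$ and $P=R+(s-u)\delta_x+u\delta_{x'}$.

These are Palm formulae for the Poisson process (Perman *et al.*, 1992; Pitman, 2003, section 3). Removing one or two points of total weight $s$ leaves the process conditioned to have sum $1-s$. The two cases differ only in the factors $s\lambda(s)$ and
$$
(s-u)\lambda(s-u)\,u\lambda(u)=s\lambda(s)\,A\tilde u^{-\sigma}.
$$
For $\sigma=0$ this identity underlies the split-and-merge invariance in Pitman (2002).

In (8) we often pass to the barycentre $b=\{(s-u)x+ux'\}/s$ and the difference $d=x'-x$. The Jacobian is 1. Call $v=\tilde ud^2$ the *spread* of the pair, and write $d_{il}$ and $v_{il}$ for the atoms $i$ and $l$.

For fixed $(R,s,u,b)$, the derivative of $\int g\,\mathrm dP$ with respect to $d$ is $\tilde u\{g'(x')-g'(x)\}$. So, if $P'$ is obtained by contracting the pair until its spread has decreased by $t$, then
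$$
\int g\,\mathrm d(P'-P)=-t\,g''(\xi)/2\quad\text{for some }\xi\text{ between }x\text{ and }x', \tag{9}
$$
and $\|P'-P\|\le t/2$.

A pair $i\ne l$ is *close* if both atoms lie in the same $U_j$. Let $S$ be the sum of $w_iw_l$ over close pairs, and let $S^+$ be the same sum with $U_j(2d_0)$ in place of $U_j$. Every pair counted in $S^+$ satisfies
$$
d_{il}^2\le C\{q(x_i)+q(x_l)\},\qquad v_{il}\le w_i(x_i-\theta_j)^2+w_l(x_l-\theta_j)^2\le C\Delta. \tag{10}
$$

Now set
$$
\bar\rho=\rho+n^{-1/2},\qquad\omega=\frac1{n\bar\rho},\qquad\zeta=\frac{A\omega^{1-\sigma}}{(1-\sigma)\bar\rho},\qquad\bar\Lambda=\bar\rho\,\Psi_\sigma(1/\omega).
$$
Call a change from $P$ to $P'$ *neutral* if $\|P'-P\|\le L\omega(P)$. Since $\omega\le n^{-1/2}$, and by (4), a neutral change multiplies each of $\bar\rho$, ω, ζ, $\bar\Lambda$ and $e^\ell$ by a factor between $1/C_L$ and $C_L$.

For $L\ge1$ and $p\in\{0,2\}$ define
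$$
W_L=\sum_iw_i\,\mathbb I(w_i\le L\omega),\qquad D_{p,L}=\sum_{i\ne l}w_iw_l|d_{il}|^p\,\mathbb I(v_{il}\le L\omega).
$$

*Lemma 4.* For every $t>0$,
$$
E[W_L/\bar\rho]\le C_L, \tag{11}
$$
$$
E[D_{0,L};\,\zeta\bar\Lambda\le t]\le C_Lt,\qquad E[D_{2,L}/\bar\rho;\,\zeta\le t]\le C_Lt, \tag{12}
$$
$$
E\Big[\zeta\bar\Lambda\sum_{x_i\in U}w_i^2\Big]\le C\,E[S^+],\qquad E[\zeta\{P(U)-W_1\}^+]\le C. \tag{13}
$$

*Proof.* Moving an atom of weight at most $L\omega$ to any point $x'$ is neutral. Make this change in (7) and average over $x'$ with density proportional to $qp_0$. This gives $E[W_L/\bar\rho]\le C_LE[\Delta/\bar\rho]$, and hence (11).

For the other bounds let
$$
I_p(s)=\int_0^su^{-\sigma}\min(1,\omega/u)^{(p+1)/2}\,\mathrm du .
$$
The integrand is decreasing, and $\tilde u$ lies between $\min(u,s-u)/2$ and $\min(u,s-u)$. Replacing $u$ by $\tilde u$ in the integrand therefore changes $I_p(s)$ by a bounded factor. Monotonicity also gives $I_0(s)\ge sI_0(1)$. Direct integration yields
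$$
\zeta\bar\Lambda/5\le AI_0(1)\le\zeta\bar\Lambda,\qquad AI_2(\omega)=\zeta\bar\rho,\qquad AI_2(1)\le3\zeta\bar\rho. \tag{14}
$$
For the first of these, note that $I_0(1)=\omega^{1-\sigma}\{(1-\sigma)^{-1}+\Psi_\sigma(1/\omega)-1\}$. Then use $(1-\sigma)^{-1}\le4$ if $\sigma\le3/4$, and $\Psi_\sigma\le5$ otherwise.

*Merging.* In (8), replace a pair with $v\le L\omega$ by the single atom $s\delta_b$. By (9) this is neutral, so all quantities may be evaluated at the merged measure at the cost of a factor $C_L$. The variable $d$ is then confined to $|d|\le C_L\min(1,\omega/\tilde u)^{1/2}$, and $p_0(x)p_0(x')\le Cp_0(b)$. Integrate over $d$ and $u$ and apply (7). The left-hand sides in (12) are at most
$$
C_LE[AI_0(1);\,\zeta\bar\Lambda\le C_Lt]\quad\text{and}\quad C_LE[AI_2(1)/\bar\rho;\,\zeta\le C_Lt].
$$
Thus (12) follows from (14).

*Splitting.* Restrict (8) to $b\in U$ and $|d|\le d_0\min(1,\omega/\tilde u)^{1/2}$, with ω evaluated at $R+s\delta_b$. Both atoms then lie in the same $U_j(2d_0)$, and the split is neutral with $L=1$. The same integration gives
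$$
E\Big[A\sum_{x_i\in U}w_iI_0(w_i)\Big]\le CE[S^+],\qquad E\Big[\frac A{\bar\rho}\sum_{x_i\in U}w_iI_2(w_i)\Big]\le CE[\Delta/\bar\rho]\le C,
$$
where the second bound uses (10). Now (13) follows from (14). □

### A.3. Changes that increase the likelihood

We next show that the pairs which cannot be merged neutrally are negligible. Fix $M\ge4$, and let $r$ range over the values $2^jMn^{-1/2}$, $j=0,1,\dots$. Put
$$
m=\frac M{nr},\qquad B_r=\{r\le\rho<2r\},\qquad B_r^+=\{r/2\le\rho<3r\}.
$$
Then $m\le n^{-1/2}\le r/4$, and $m\le3M\omega$ on $B_r$. For $P\in B_r$, call an atom *heavy* if its weight is at least $2m$. Define three sums.

- $T_1$ is the total weight of the heavy atoms in $U$ with $|H_P'(x_i)|\ge\eta r$.
- $T_2$ is the sum of $w_iw_l\{1+q(x_i)/r\}$ over pairs of heavy atoms with $H_P(x_i)-H_P(x_l)\ge\eta r$.
- $T_3$ is the sum of $w_iw_l(1+d_{il}^2/r)$ over close pairs with $v_{il}\ge2m$ if $P$ is regular, and is 0 otherwise.

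Set all three equal to 0 when $\rho<Mn^{-1/2}$.

*Lemma 5.* We have $E[T_1+T_2+T_3]\le C\exp(-cM)$, with constants that do not depend on $M$.

*Proof.* Fix $r$. For each sum we change variables in (7) or (8), keeping $(\sigma,A,s,R)$ fixed. The change replaces $P\in B_r$ by a measure $P'$ with
$$
\|P'-P\|\le2m,\qquad\int H_P\,\mathrm d(P'-P)\le-cmr. \tag{15}
$$
It follows that $P'\in B_r^+$ and, by (4), that $e^{\ell(P)}\le C\exp(-cM)\,e^{\ell(P')}$.

For $T_1$, treat the two signs of $H_P'(x)$ separately. Translate $x$ by $\epsilon m/s\le\epsilon/2$ in the direction in which $H_P$ decreases. Since $|H_P''|\le Cr$, a small constant $\epsilon\le d_0$ keeps $|H_P'|\ge\eta r/2$ along the way. So (15) holds, and the Jacobian is 1.

For $T_2$, replace $u$ by $u+m$. This transfers mass $m$ from $x$ to $x'$, so (15) holds. The Jacobian is 1, and the old value of $\tilde u^{-\sigma}$ is at most $3/2$ times the new value.

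For $T_3$, keep $u$ and $b$ fixed and replace $d$ by $d'=\mathrm{sgn}(d)(d^2-m/\tilde u)^{1/2}$. Equation (9) and lemma 3(ii) give (15). The map is one to one and the pair remains close. Moreover $|\partial d/\partial d'|\le1$ and $d^2\le2d'^2$.

In all three cases the factors $p_0$ change by bounded amounts. After the change of variables, discard every restriction except $P'\in B_r^+$ and, for $T_3$, closeness. Using (10), we obtain
$$
E[T_1+T_2+T_3;\,B_r]\le C\exp(-cM)\,E[1+\Delta/r;\,B_r^+]\le C\exp(-cM)\,\Pi(B_r^+).
$$
Each $P$ belongs to at most three of the sets $B_r^+$, so summing over $r$ completes the proof. □

*Lemma 6.* Suppose that $\rho\to0$. For each $\varepsilon>0$ there is an $L$ such that, for large $n$ and with probability at least $1-\varepsilon$,
$$
S\le D_{0,L}+\varepsilon,\qquad\rho\le Ln^{-1/2}+CD_{2,L}. \tag{16}
$$

*Proof.* Let $\varepsilon_0\le\min(\varepsilon,\delta)$ be small. Choose $M$ large, and take $L=C_1M^2$ for a large constant $C_1$. By (11), $W_L\to0$. By this and lemma 5, we may assume that $T_1+T_2+T_3$, $W_L$ and ρ are all at most $\varepsilon_0$.

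If $\rho<Mn^{-1/2}$, then by (10) every close pair has $v_{il}\le CMn^{-1/2}\le L\omega$. Both inequalities in (16) follow.

Suppose instead that $P\in B_r$. Smooth test functions show that $P\{U_j(\eta)\}=\pi_j+O(\rho)$. The atoms that are not heavy have total weight at most $W_L$. Hence the heavy atoms in $U_j(\eta)$ have total weight at least $\pi_j/2$. Pick one of them for each $j$, independently and with probability proportional to its weight. The chosen locations violate (6) with probability at most $C(T_1+T_2)<1$. So $P$ is regular, and therefore $S\le D_{0,L}+T_3$.

For the second inequality, note that $P(U^c)\le C\Delta\le C\rho$. A smooth test function then gives $|\int_{U_j}(x-\theta_j)\,\mathrm dP|\le C\rho$. Decompose $\int_{U_j}(x-\theta_j)^2\mathrm dP$ into a variance and a squared mean. By lemma 3(i),
$$
c\rho\le\Delta\le C\Big\{P(U^c)+\sum_{\rm close}w_iw_ld_{il}^2+\rho^2\Big\}. \tag{17}
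$$
The sum over close pairs is at most $D_{2,L}+rT_3$.

By lemma 3(iii), a heavy atom outside $U$ forms a pair counted in $T_2$ with every heavy atom in $U(\eta)$. Since $q\ge c$ off $U$, the heavy atoms outside $U$ have total weight at most $CrT_2$.

Any other atom outside $U$, paired with any atom in $U(\eta)$, has $|d|\ge d_0/2$ and $v\le Cm\le L\omega$. These atoms therefore have total weight at most $CD_{2,L}$.

Thus (17) gives $\rho\le CD_{2,L}+C\varepsilon_0\rho$. The last term is absorbed when $\varepsilon_0$ is small. □

### A.4. Proofs of theorem 1 and propositions 1 and 2

Suppose that $\rho\to0$, which by lemma 1 is the same as $h\to0$. Then $P(U)-W_1\to1$ by (11), so (13) gives
$$
\zeta=O_p(1). \tag{18}
$$
If (16) holds and $\rho\ge2Ln^{-1/2}$, then $D_{2,L}/\bar\rho\ge c$. Apply Markov's inequality to the second bound in (12). For every $\varepsilon>0$ we obtain $L$ and $t>0$ such that
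$$
\limsup_n\ \Pr(\zeta\le t,\ \rho\ge2Ln^{-1/2})\le\varepsilon. \tag{19}
$$
Since $(1-\sigma)\zeta=An^{\sigma-1}/\bar\rho^{\,2-\sigma}$, statements (18) and (19) prove proposition 2.

We turn to theorem 1. We have $\Psi_\sigma(t)\le2t^{1/2}$ for $t\ge1$, so $\bar\Lambda\le2n^{1/2}\bar\rho^{3/2}$. Using also $\Psi_\sigma(Lt)\le L\Psi_\sigma(t)$, we find that $c\Lambda\le\bar\Lambda\le C(\Lambda+n^{-1/4})$. We may therefore work with $\bar\Lambda$.

*Sufficiency.* If $\bar\Lambda\to0$, then $\rho\to0$, and $\zeta\bar\Lambda\to0$ by (18). By (12), $D_{0,L}\to0$ for every $L$. Lemma 6 then gives $S\to0$. Now
$$
P(U_j)\Big\{P(U_j)-\max_{x_i\in U_j}w_i\Big\}\le S,\qquad P(U_j)\to\pi_j .
$$
So the weight of the largest atom in $U_j$ tends to $\pi_j$. Its location tends to $\theta_j$, because $w_iq(x_i)\le\Delta\to0$.

*Necessity.* Recovery implies that $\rho\to0$, $S^+\to0$ and $\sum_{x_i\in U}w_i^2\to\sum_j\pi_j^2$. As $S^+\le1$, we also have $E[S^+]\to0$. Hence $\zeta\bar\Lambda\to0$ by (13). On the event $\rho<2Ln^{-1/2}$ we have $\bar\Lambda\le C_Ln^{-1/4}$, and on its complement (19) bounds ζ from below. So $\bar\Lambda\to0$.

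*Shattering.* If $\rho\to0$ and $\bar\Lambda\to\infty$, then $n^{1/2}\rho\to\infty$. By (19), $\zeta\bar\Lambda\to\infty$. Then (13) gives $\sum_{x_i\in U}w_i^2\to0$, and $P(U^c)\le C\rho\to0$. This completes the proof of theorem 1.

For proposition 1, condition on $P$ and on the data. The latent variables are then independent, and $X_t=x_i$ with probability $w_if(Y_t|x_i)/f_P(Y_t)$. By the integration by parts used in lemma 2, the mean of $N_i/n$ is $w_i\{1-H_P(x_i)+O(n^{-1/2})\}$. The variances of the $N_i/n$ sum to at most $1/n$. Hence the conditional mean of $\sup_i|N_i/n-w_i|$ is at most $C\bar\rho$. □

### A.5. Proofs of propositions 3 and 4

Write $\Pi_0$ and $E_0$ for prior probability and expectation. By (5), for any event $B$ and any $\varepsilon>0$,
$$
\Pi(B)\le C\exp(Cn\varepsilon^2)\,E_0[\exp(-cn\rho^2);B]\big/\Pi_0(\rho\le\varepsilon). \tag{20}
$$
In particular $\rho=O_p(\varepsilon_n)$ whenever $n\varepsilon_n^2\ge1$ and $\Pi_0(\rho\le C\varepsilon_n)\ge\exp(-Cn\varepsilon_n^2)$. This is the prior mass condition of Ghosal *et al.* (2000).

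Let μ be the random measure with jump intensity (3), for any $a>0$, and let $P=\mu/T$. Constants may now depend on σ. For small ε,
$$
\Pi_0(\rho\le C\varepsilon)\ge c\{\varepsilon^2\min(a,\varepsilon)\}^k\exp[-Ca\varepsilon^{-\sigma}\min\{1/\sigma,\log(1/\varepsilon)\}], \tag{21}
$$
uniformly over σ in compact subsets of $[0,1)$.

To see this, put $N=1+a\varepsilon^{-\sigma}$. Require exactly one point in each box $[\pi_jN,\pi_jN(1+\varepsilon)]\times U_j(\varepsilon)$, and no other jump larger than ε. Each box has intensity at least $caN^{-\sigma}\varepsilon^2\exp(-2N)$, and $aN^{-\sigma}\ge\min(a,\varepsilon)/2$. The total intensity of the jumps larger than ε is at most $a\varepsilon^{-\sigma}\min\{1/\sigma,1+\log(1/\varepsilon)\}$. Independently, the smaller jumps sum to at most $C\varepsilon N$ with probability at least $1/2$, by Markov's inequality. On this event $\rho\le C\varepsilon$, which proves (21).

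For fixed $\sigma>0$ and small ε we also have
$$
\Pi_0(\rho\le\varepsilon)\le\exp(-c\beta\varepsilon^{-\sigma}). \tag{22}
$$
Indeed $\rho\le\varepsilon$ implies that $\mu(U^c)\le C\varepsilon T$. With $t=1/(2C\varepsilon)$, the probability is therefore at most
$$
E_0\exp\{T/2-t\mu(U^c)\}\le\exp\{\beta-\beta P_0(U^c)t^\sigma\}.
$$

*Generalized gamma priors.* Let $\varepsilon_n=(\beta_n/n)^{1/(2+\sigma)}$, so that $\beta_n\varepsilon_n^{-\sigma}=n\varepsilon_n^2\ge n^{\sigma/(2+\sigma)}$. By (21), $\rho=O_p(\varepsilon_n)$. By (20)–(22),
$$
\Pi(\rho\le t\varepsilon_n)\le\exp\{(C-ct^{-\sigma})n\varepsilon_n^2\},
$$
which tends to 0 for small $t$. So $h\asymp\varepsilon_n$, and corollary 1 applies.

*Dirichlet priors.* Inequality (21) with $\sigma=0$, $a=\alpha_n$ and $\varepsilon=(\alpha_n/n)^{1/4}$ gives $h\to0$. Proposition 2 then gives $h+n^{-1/2}\asymp(\alpha_n/n)^{1/2}$. Since $n^{-1/2}=o(r_n)$, corollary 1 applies.

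*Pitman–Yor priors with $\sigma>0$.* By proposition 21 of Pitman and Yor (1997), $\mathrm{PY}(\alpha,\sigma)$ is $\mathrm{GG}(\beta,\sigma)$ with β gamma distributed, with shape $p=\alpha/\sigma$ and unit scale. The event $p\varepsilon^\sigma/2\le\beta\le p\varepsilon^\sigma$ has probability at least $\{\varepsilon^\sigma/(2e)\}^p$. Integrating (21) and (22) over β gives, for $\alpha\ge1$,
$$
\varepsilon^{3k}(c\varepsilon)^\alpha\le\Pi_0(\rho\le\varepsilon)\le(C\varepsilon)^\alpha .
$$
The lower bound holds for small ε. The upper bound holds for all ε after enlarging $C$.

By passing to subsequences it is enough to treat two cases. If $\alpha_n<\log n$, the lower bound gives $h=O_p(n^{-1/2}\log n)=o_p(r_n)$, and also $\alpha_n/\alpha_n^*\to0$. If $\alpha_n\ge\log n$, put $\varepsilon_n=(\alpha_n/n)^{1/2}$. Then (20) gives
$$
\Pi(\rho\le t\varepsilon_n)\le(Ct)^{\alpha_n},\qquad\Pi(t\varepsilon_n<\rho\le2t\varepsilon_n)\le\{Ct\exp(-ct^2)\}^{\alpha_n}.
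$$
Take $t$ small in the first bound and sum the second over large dyadic $t$. We obtain $h\asymp\varepsilon_n$, and corollary 1 completes the proof of proposition 3.

*A prior on σ.* Restrict σ to $[1/(n\beta_n),2/(n\beta_n)]$, where $1/n\le a\le2/n$. Inequality (21) gives $\Pi_0(\rho\le Cn^{-1/2})\ge cn^{-C}/\beta_n$. Hence
$$
h=O_p[\{\log(n\beta_n)/n\}^{1/2}]=o_p(n^{-1/3}).
$$
For every value of σ we have $\Lambda\le h+2n^{1/2}h^{3/2}$. Thus $\Lambda\to0$, and theorem 1 proves proposition 4. □

### A.6. Proof of corollary 2

By proposition 3 it suffices to show that $E_0[K_n]=o(n)$ if and only if $\beta_n=o(n)$.

The Poisson–Kingman formula for a tie (Pitman, 2003, corollary 6), with the substitution $y=(1+u)^\sigma-1$, gives
$$
\Pi_0(X_1=X_2)=(1-\sigma)\int_0^\infty\frac u{1+u}\,\beta e^{-\beta y}\,\mathrm dy\le\frac1{\sigma\beta},
$$
because $u/(1+u)\le y/\sigma$. Since $K_n\ge n^2/\sum_iN_i^2$, Jensen's inequality yields $E_0[K_n]\ge n/\{1+n/(\sigma\beta_n)\}$. Thus $E_0[K_n]=o(n)$ forces $\beta_n=o(n)$.

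Conversely, let $1\le\beta_n=o(n)$ and argue under the prior. We have $T/n\to0$, since $E_0[T]=\sigma\beta_n$. By concavity, $E_0\exp(-uT/\beta_n)\le\exp\{1-(1+u)^\sigma\}$ for all $u>0$, so $\beta_n/T=O_p(1)$. The jumps smaller than $t$ have expected sum at most $C\beta_nt^{1-\sigma}$. A size-biased jump is therefore bounded away from 0 in probability, and its normalized weight $s$ satisfies $ns\to\infty$. Consequently
$$
E_0[K_n]\le E_0\sum_i\min(1,nw_i)=n\,E_0\min\{1,(ns)^{-1}\}=o(n).\qquad\square
$$
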